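# On Learning from the Ratings of Competing Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms summarize reviews by an average over buyers, who are a self-selected group. We study what customers learn from such summaries when they choose among several products whose unknown qualities lie in a compact convex set. We show that social learning is obtained by averaging nonnegative ratings over all *visitors*, with a zero for those who chose something else. Suppose that every product keeps some demand and that ratings respond to quality. Then Bayesian customers who see this one number per product, and know their position, learn all qualities in mean square. The prior is arbitrary and the taste distribution needs no shape restriction. Suppose also that the loss from a wrong estimate is at most quadratic. Then enough weight on recent visitors reduces the total welfare loss of $N$ customers to $O(\log N)$. This bound also covers Bayesians who do not know their position and customers who follow a fixed bias-correcting rule. The usual average behaves differently. In a logit market with $d\geq2$ products and real-valued reviews, every way of using only the averages over buyers loses at least order $N^{(d-1)/(3d-1)}$, and every fixed continuous rule loses order $N$. In the same market, weighted likes per visitor lose order $d\log N$, which for $N\geq d^2$ cannot be improved even with the full history.

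**Keywords:** online reviews • social learning • selection bias • discrete choice • summary statistics

## 1. Introduction

### 1.1. Motivation

A customer who compares products online rarely reads the whole history of reviews. She looks at a few numbers. These numbers are hard to interpret, because they come from earlier customers who chose according to their own tastes and to the numbers displayed at the time.

Besbes and Scarsini (2018) studied this loop for one product. They showed that the mean review overstates quality in general. They also showed that a bias-correcting rule recovers the quality when tastes have decreasing mean residual life. They did not analyze exact Bayesian inference from the mean, because the information of successive customers is not nested and the usual martingale arguments do not apply. They asked how little information suffices for social learning, and what happens with competing products or with several product characteristics.

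This paper addresses these questions. Under competition the usual average can lose the relevant information, whereas an equally short summary keeps it in a broad class of markets.

### 1.2. Why Ratings per Visitor

When a product improves, its existing buyers become happier, but it also attracts buyers who like it less. In the multinomial logit model these effects cancel in comparisons between products. If customers know the qualities, all products receive the same average review, however different they are.

Suppose instead that ratings are nonnegative and that their total is divided by the number of visitors to the market. A new buyer can now only add to a product's score. With several products a stronger property holds: the vector of scores in an informed market is the gradient of a convex function of the qualities. This property allows us to analyze Bayesian customers without computing their beliefs.

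### 1.3. Main Contributions

We work in a random utility model that includes competing products, multiple characteristics, and the model of Besbes and Scarsini. The platform counts visitors and observes what they choose. It need not know the prior or the taste distribution.

We first show that Bayesian customers who know their position learn all qualities from the ratings per visitor (Theorem 1). The main requirement is that expected ratings respond to quality in every direction, whatever customers believe (Assumption 1). Tastes may be correlated, multimodal, or discrete.

We then bound welfare losses when the loss from a wrong estimate is at most quadratic (Assumption 2). Sufficient weight on recent visitors gives a loss of $O(\log N)$, and one untuned choice of weights gives $O(\log^2N)$ in every such market (Theorem 2). Behavior enters through a single moment inequality. The bounds therefore cover Bayesians with or without knowledge of their position, users of a bias-correcting rule, and mixtures of these. Each falsified review adds at most a constant to the bounds (Theorem 3).

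Finally, we compare displays in a logit market with $d$ products. Weighted likes per visitor lose $O(d\log N)$, which is the optimal order for $N\geq d^2$ even with the full history (Theorem 4). Average reviews per buyer force a polynomial loss under every inference rule, Bayesian or not (Theorem 5).

### 1.4. Literature Review

The closest work on Bayesian learning from summaries is Acemoglu et al. (2022). They consider one product of binary quality and obtain complete learning under a strict separation condition. Roughly, the two qualities must generate disjoint ranges of review frequencies as beliefs vary. With a continuum of qualities and a selection effect, the ranges of nearby qualities overlap, and we do not use separation. Ifrach et al. (2019) study Bayesian learning from the full history. Boursier et al. (2020) extend this to multidimensional quality. Crapis et al. (2017) and Chen et al. (2021) study boundedly rational customers of one product.

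With several products, Schmit and Riquelme (2018) show that taking average reviews at face value produces linear regret. They restore logarithmic regret by eliciting feedback from which the private taste has been removed. Our reviews keep the taste. Bondi (2025) studies the biases of naive learning from competing products, and Maglaras et al. (2023) study product ranking under logit choice. Koh and Li (2026) analyze two competing products without selection bias in reviews, when tastes are too similar to sustain demand for both. Our Assumption 1 excludes that source of failure.

Several of our tools are known.

- Our convex function is a variant of the expected surplus of discrete choice theory, whose gradient is the vector of choice probabilities (McFadden 1981).
- The equality of achieved utilities across logit alternatives is classical (see Fosgerau et al. 2018).
- Our Lyapunov function is the Fenchel coupling used in the analysis of dual averaging (Nesterov 2009, Mertikopoulos and Sandholm 2016).
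- Larson (2015) showed, for an average of past actions, that weight on recent observations can speed up social learning.

The new step is to show that the Fenchel coupling has negative drift in expectation when Bayesian customers, and not an algorithm, make the choices.

### 1.5. Organization of the Paper

Section 2 presents the model. Section 3 studies ratings per visitor, and Section 4 compares them with ratings per buyer. Section 5 discusses limitations. The appendix contains the proofs.

## 2. The Model

### 2.1. Utility Model

The quality vector $Q$ has an arbitrary prior on a compact convex set $\mathcal Q\subset\mathbb R^d$ of diameter $\rho$. Customers $n=1,2,\dots$ have i.i.d. private types $\Theta_n$, independent of $Q$. A type specifies:

- options $(x_a,v_a)\in\mathbb R^d\times\mathbb R$, $a=1,\dots,J$, where the Euclidean norm $|x_a|$ is at most one and $v_a$ is integrable;
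- a continuous nondecreasing rating function $h:\mathbb R\to[0,1]$.

Given $Q$, option $a$ has expected utility $x_a\cdot Q+v_a$. For *competing products*, $x_i$ is the $i$th unit vector and $v_i$ is the customer's taste for product $i$, net of price. An outside option, if there is one, has $x_a=0$. For *multiple characteristics*, $x_a$ lists the weights that the customer places on the characteristics of option $a$.

A customer with estimate $m\in\mathcal Q$ chooses an option $a(m)$ that maximizes $x_a\cdot m+v_a$. Ties are broken by a fixed measurable rule. Customer $n$ has an estimate $M_n\in\mathcal Q$ and chooses $a_n=a(M_n)$. She then leaves a rating $X_n\in[0,1]$. Given her type, her estimate, $Q$, and the past, its mean is $h(x_{a_n}\cdot Q+v_{a_n})$.

The rating may be a like, a rescaled number of stars, or a rescaled utility. Silence counts as zero. Customers may differ in severity, but each applies the same $h$ to all her options.

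The loss from acting on $m$ when the quality is $q$, and the total welfare loss, are
$$
\ell(m,q)=\mathbb E\big[\max_a(x_a\cdot q+v_a)-x_{a(m)}\cdot q-v_{a(m)}\big],\qquad
\mathscr L(N)=\sum_{n=1}^N\mathbb E[\ell(M_n,Q)].
$$

### 2.2. Information Structure and Purchasing Decisions

The platform records $\xi_n=X_nx_{a_n}$ for every visitor. It shows customer $n$ the vector $R_n$ of *ratings per visitor*, defined by
$$
R_1=0,\qquad R_{n+1}=(1-\alpha_n)R_n+\alpha_n\xi_n,
$$
where the $\alpha_n\in(0,1]$ are deterministic. Our main example is
$$
\alpha_n=\frac{\gamma}{n+\gamma-1},\qquad \gamma\geq1. \tag{1}
$$
Then $R_n$ is the average of $\xi_1,\dots,\xi_{n-1}$ with weights
$$
w_1=1,\qquad w_{t+1}=w_t\,\frac{t+\gamma-1}{t}, \tag{2}
$$
which grow like $t^{\gamma-1}$. For competing products and $\gamma=1$, the $i$th coordinate of $R_n$ is the total rating of product $i$ divided by $n-1$.

Throughout, $\Theta_n$ is independent of $(Q,R_n,M_n)$. We consider three kinds of customers.

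**Bayesian customers with known position.** Here $M_n=\mathbb E[Q\mid\mathcal G_n]$, where $\mathcal G_n$ is any information that includes $R_n$. The $\mathcal G_n$ need not be nested. These estimates are defined recursively in $n$.

**Bayesian customers with unknown position.** There are $N$ customers, and each regards her index as a uniform draw $\nu$ from $\{1,\dots,N\}$. She sees only the display, so $M_n=f(R_n)$ with $f(r)=\mathbb E[Q\mid R_\nu=r]$. This is an equilibrium condition, and our bounds hold for every solution.

**Bias-correcting customers.** Here $M_n=y(R_n)$, for a fixed function $y$ defined in Section 3.1.

In a *mixed population*, each customer's kind is drawn with fixed probabilities, independently of everything else. Bayesian customers always use the true law of the process.

### 2.3. Assumptions

The expected record of a customer with estimate $m$, when the quality is $q$, is
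$$
g(m,q)=\mathbb E\big[x_{a(m)}\,h(x_{a(m)}\cdot q+v_{a(m)})\big].
$$

**Assumption 1.** *There is $\mu>0$ such that, for all $m,q,q'\in\mathcal Q$,*
$$
(g(m,q)-g(m,q'))\cdot(q-q')\geq\mu|q-q'|^2 .
$$

The estimate $m$ is held fixed here, so the assumption does not restrict the selection effect. For competing products it holds if every product is chosen with probability at least $\delta>0$ under every estimate, and customers share a function $h$ with a continuous positive derivative. To see this, discard a set of types of probability at most $\delta/2$ so that tastes are bounded, and bound $h'$ from below on the remaining range.

**Assumption 2.** *There is $\kappa>0$ such that $\ell(m,q)\leq\kappa|q-m|^2$ for all $m,q\in\mathcal Q$.*

For competing products this holds if the differences $v_i-v_j$ have bounded densities. Indeed, choosing $i$ in place of $j$ costs at most $2|q-m|$, and it requires $v_i-v_j$ to fall in an interval of at most that length.

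**Remark 1.** The model of Besbes and Scarsini (2018) has $d=1$, the two options $(1,\Theta_n)$ and $(0,\tau)$, and bounded reviews, which can be rescaled to $[0,1]$. Their heterogeneity assumption gives Assumption 1, and a bounded taste density gives Assumption 2. We do not need decreasing mean residual life.

## 3. Inference with Ratings per Visitor

### 3.1. Reverse Engineering the Display

For each type let $H(u)=\int_0^uh(s)\,ds$, and define
$$
\Gamma_m(q)=\mathbb E\big[H(x_{a(m)}\cdot q+v_{a(m)})\big],\qquad
\Gamma(q)=\mathbb E\big[H(\max_a(x_a\cdot q+v_a))\big].
$$
Write $\psi(q)=g(q,q)$ for the expected record in a market where $q$ is known.

**Lemma 1.** *Suppose that Assumption 1 holds. Then:*

(a) *For $m,q\in\mathcal Q$, we have $0\leq\Gamma(q)-\Gamma_m(q)\leq\ell(m,q)$. In particular, $\Gamma_m(m)=\Gamma(m)$.*

(b) *We have $\nabla\Gamma_m=g(m,\cdot)$, and both $\Gamma_m$ and $\Gamma$ are $\mu$-strongly convex on $\mathcal Q$.*

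(c) *For every $r\in\mathbb R^d$, the maximizer*
$$
y(r)=\arg\max_{q\in\mathcal Q}\,\{q\cdot r-\Gamma(q)\}
$$
*is unique. Moreover, $y(\psi(q))=q$ for all $q\in\mathcal Q$.*

Part (a) uses that ratings are nonnegative, and part (b) that they increase with utility. The rule $y$ inverts the display of an informed market. It is the counterpart of the correction of Besbes and Scarsini. It does not depend on the prior, on the customer's position, or on how others behave.

We will use only one property of behavior. Define
$$
\zeta_n=\mathbb E\big[(Q-M_n)\cdot(R_n-\psi(M_n))\big].
$$
This is the expected inner product of the customer's error with the part of the display that her estimate leaves unexplained.

**Proposition 1.** *Suppose that Assumption 1 holds. Then:*

(a) *Bayesian customers with known position have $\zeta_n=0$.*

(b) *Bayesian customers with unknown position have $\sum_{n\leq N}\zeta_n=0$.*

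(c) *Under Assumption 2, bias-correcting customers have $\zeta_n\leq0$.*

*Consequently, under both assumptions, every mixed population has $\sum_{n\leq N}\zeta_n\leq0$.*

### 3.2. Social Learning

**Theorem 1 (Social Learning).** *Suppose that Assumption 1 holds, that $\alpha_n\to0$, and that $\sum_n\alpha_n=\infty$. If $\zeta_n\leq0$ for all $n$, then*
$$
\mathbb E|M_n-Q|^2\to0\qquad\text{and}\qquad\mathscr L(N)/N\to0 .
$$
*In particular, this holds for Bayesian customers with known position.*

Theorem 1 applies to the plain average, $\alpha_n=1/n$. In a market of competing products, a customer can compute this statistic from each product's mean rating, its number of ratings, and her own position. Under Assumption 1, these familiar numbers therefore suffice for Bayesian learning with any number of products.

The proof tracks the gap between the display and the truth, measured through the convex conjugate of $\Gamma$. Selection can push the display in a wrong direction for some values of $Q$. For Bayesian customers, the harmful term is linear in $Q-M_n$ and averages to zero.

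### 3.3. Welfare Losses

**Theorem 2 (Welfare Losses).** *Suppose that Assumptions 1 and 2 hold, and let $\lambda=\mu/(\mu+2\kappa)$.*

(a) *If $\alpha_n=1/n$ and $\zeta_n\leq0$ for all $n$, then $\mathbb E|M_n-Q|^2=O(n^{-\lambda})$ and $\mathscr L(N)=O(N^{1-\lambda})$.*

(b) *If the steps are given by (1) with $\gamma\geq2/\lambda$, and $\sum_{n\leq N}\zeta_n\leq0$, then*
$$
\mathscr L(N)\leq\frac{8\kappa}{\mu}\Big(\rho+\frac{1+\gamma\log N}{\mu}\Big).
$$

(c) *If $\alpha_n=(1+\log n)/n$ and $\sum_{n\leq N}\zeta_n\leq0$, then $\mathscr L(N)\leq C(1+\log N)^2$, where $C$ depends only on $\mu$, $\kappa$, and $\rho$.*

In part (b), customers need to see nothing but the $d$ displayed numbers. The rating system in part (c) has no parameter to tune. If all customers are bias-correcting, we may take the prior to be a point mass, so the bounds hold for each quality separately.

### 3.4. Falsified Reviews

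Suppose now that a manipulator, who may know $Q$ and the past, replaces some records $\xi_n$ by vectors $\tilde\xi_n$ of norm at most one. The display is computed from the altered records. Bayesian customers know the manipulator's strategy, while bias-correcting customers need not know that he exists. Proposition 1 remains valid.

**Theorem 3 (Manipulation).** *In the setting of Theorem 2(b) or 2(c), let $F$ be the expected number of altered records among the first $N$. Then the bound on $\mathscr L(N)$ increases by at most $8\kappa\rho F/\mu$.*

## 4. Inference with Ratings per Buyer

We now compare the two denominators in one market. There are $d\geq2$ products and no outside option. The coordinates of $Q$ are independent, with density $2\sin^2(\pi q)$ on $[0,1]$, and $\mathcal Q=[0,1]^d$. Tastes are $v_i=G_i-\log d$, with independent standard Gumbel variables $G_i$. Customer $n$ experiences the utility
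$$
Y_n=Q_{a_n}+v_{a_n}+\varepsilon_n,
$$
where the $\varepsilon_n$ are independent standard normal variables. She likes the product if $Y_n\geq0$. We call this the *logit market*.

### 4.1. The Benchmark

Let $X_n$ be the indicator of a like, so that $h$ is the standard normal distribution function.

**Theorem 4 (Optimality).** *There are positive constants $\gamma$, $C$, and $c$, independent of $d$ and $N$, such that the following hold in the logit market.*

(a) *If the platform displays likes per visitor with the steps (1), every mixed population has $\mathscr L(N)\leq C\,d\log N$ for $N\geq2$.*

(b) *Any estimates $M_n\in\mathcal Q$ based on the types, choices, and utilities of all earlier customers have $\mathscr L(N)\geq c\,d\log N$ for $N\geq d^2$.*

Thus one number per product is as good as the entire history, up to a constant factor.

### 4.2. The Average over Buyers

Define
$$
W(q)=\log\Big(\frac1d\sum_je^{q_j}\Big),\qquad p_i(q)=\frac{e^{q_i}}{\sum_je^{q_j}} .
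$$
For a customer with estimate $m$, the maximum of the $m_j+v_j$ is independent of the maximizing index. That index has law $p(m)$, and the maximum has the law of $W(m)+G$, with $G$ standard Gumbel. If she chooses product $i$, her utility can therefore be written as
$$
Y=W(Q)+\log\frac{p_i(Q)}{p_i(m)}+G+\varepsilon. \tag{3}
$$
When $m=Q$, the law of $Y$ does not depend on $i$. Expected differences between the reviews of products arise only from customers' mistakes.

Suppose that the platform displays the average review of each product,
$$
\bar Y_{n,i}=\frac{\sum_{t<n}w_tY_t\mathbb 1\{a_t=i\}}{\sum_{t<n}w_t\mathbb 1\{a_t=i\}},
$$
with a special symbol if there is no review yet. The weights are those in (2), for any $\gamma\geq1$. The case $\gamma=1$ is the statistic of Besbes and Scarsini.

**Theorem 5 (Ratings per Buyer).** *Consider the logit market, with $d\geq2$ and $\gamma\geq1$ fixed.*

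(a) *There is $c>0$, depending only on $d$ and $\gamma$, such that for all $N$ and all measurable rules $M_n=f_n(\bar Y_n)\in\mathcal Q$,*
$$
\mathscr L(N)\geq c\,N^{(d-1)/(3d-1)}-1 .
$$

(b) *If $f_n=f$ for all $n$ and $f$ is continuous on $\mathbb R^d$, then $\liminf_N\mathscr L(N)/N>0$.*

Part (a) includes Bayesian customers who see only the averages, with or without their position. Part (b) shows that no fixed continuous correction of the averages yields social learning in this market. This is so although the Gumbel density is strictly log-concave, which suffices for such a correction with a single product.

The proof of part (a) compares two scales. If errors are of size $\delta$, the averages differ from each other by $O(\delta)$. Noise blurs each of them over a distance of order $1/(N\delta)$. When $\delta$ is too small, there are too few distinguishable displays to convey the relative qualities with precision $\delta$.

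## 5. Extensions and Conclusions

**Private weights on characteristics.** Our display requires the platform to observe $x_{a_n}$. The proofs use only the conditional mean of $\xi_n$ and the bound $|\xi_n|\leq1$. If a customer's weights are private, nonnegative, and sum to one, she may instead credit her rating to one characteristic, drawn with those probabilities. Theorems 1–3 are unchanged.

**Dislikes.** Nonnegativity cannot be dropped from Lemma 1. By (3), likes minus dislikes per visitor in an informed logit market have mean $p(q)$ times a scalar function of $W(q)$. If the threshold for a like makes this scalar vanish at some level of $W$, all qualities at that level give the same mean display.

**Open questions.** We do not claim that the exponents in Theorems 2(a) and 5(a) are sharp. We have not determined whether Bayesian customers eventually learn from the averages over buyers in the logit market. Our sophisticated customers know the distribution of types, and our ratings do not depend on the display except through the choice made. Relaxing either feature would require another argument.

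## Appendix. Proofs

**Proof of Lemma 1.** (a) Since $0\leq h\leq1$, the function $H$ is nondecreasing and 1-Lipschitz. Apply this to the utilities at $q$ of the best option and of $a(m)$, and take expectations.

(b) The gradient formula follows by dominated convergence. Assumption 1 then says that $\Gamma_m$ is $\mu$-strongly convex on $\mathcal Q$. By (a), $\Gamma=\max_{m\in\mathcal Q}\Gamma_m$ on $\mathcal Q$, so $\Gamma$ is $\mu$-strongly convex as well.

(c) Uniqueness follows from (b). For $z\in\mathcal Q$ we have $\Gamma(z)\geq\Gamma_q(z)\geq\Gamma(q)+\psi(q)\cdot(z-q)$. Hence $q$ is the maximizer when $r=\psi(q)$. ∎

**Proof of Proposition 1.** In (a), the vector $R_n-\psi(M_n)$ is bounded and $\mathcal G_n$-measurable, and $\mathbb E[Q-M_n\mid\mathcal G_n]=0$. Part (b) is the same argument applied to the random index $\nu$.

For (c), fix $r$ and $q\in\mathcal Q$. Put $y=y(r)$ and $z=y+t(q-y)$, with $0<t\leq1$. The optimality of $y$, Lemma 1(a), and Assumption 2 give
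$$
t(q-y)\cdot r\leq\Gamma(z)-\Gamma(y)\leq\Gamma_y(z)-\Gamma_y(y)+\kappa t^2|q-y|^2 .
$$
Divide by $t$ and let $t\downarrow0$ to obtain $(q-y)\cdot(r-\psi(y))\leq0$.

In a mixed population, $\zeta_n$ is the corresponding mixture of the three expectations. ∎

**Preliminaries for Theorems 1–3.** Let $\Gamma^*(r)=\max_{q\in\mathcal Q}\{q\cdot r-\Gamma(q)\}$. For $q,m\in\mathcal Q$ define
$$
D(q,r)=\Gamma(q)+\Gamma^*(r)-q\cdot r,\qquad
\Delta(q,m,r)=\Gamma_m(q)+\Gamma^*(r)-q\cdot r .
$$
By the definition of $\Gamma^*$, we have $D\geq0$. Set
$$
\Phi_n=\mathbb E[D(Q,R_n)],\quad \Lambda_n=\mathbb E[\Delta(Q,M_n,R_n)],\quad V_n=\mathbb E|Q-M_n|^2,\quad L_n=\mathbb E[\ell(M_n,Q)].
$$
Let $\varphi_n=\mathbb P(\tilde\xi_n\neq\xi_n)$, which is zero in the absence of manipulation.

**Lemma 2.** *Under Assumption 1, for all $n$,*
$$
\Phi_{n+1}\leq\Phi_n-\alpha_n\Lambda_n+2\alpha_n^2/\mu+2\rho\alpha_n\varphi_n, \tag{A.1}
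$$
$$
\tfrac\mu2V_n\leq\Lambda_n+\zeta_n, \tag{A.2}
$$
$$
\Lambda_n\leq\Phi_n\leq\min\{2\rho,\ \Lambda_n+L_n\}. \tag{A.3}
$$

**Proof of Lemma 2.** *Step 1.* Fix $r$ and let $y=y(r)$. By strong convexity, every $z\in\mathcal Q$ satisfies
$$
z\cdot r-\Gamma(z)\leq\Gamma^*(r)-\tfrac\mu2|z-y|^2 .
$$
Add $z\cdot s=y\cdot s+(z-y)\cdot s$ to both sides and maximize over $z$. This gives
$$
\Gamma^*(r+s)\leq\Gamma^*(r)+y\cdot s+|s|^2/(2\mu).
$$
All records and displays have norm at most one, so $|R_{n+1}-R_n|\leq2\alpha_n$. Also, $|y(R_n)-Q|\leq\rho$. Hence
$$
D(Q,R_{n+1})\leq D(Q,R_n)+\alpha_n\,(y(R_n)-Q)\cdot(\xi_n-R_n)+\frac{2\alpha_n^2}{\mu}+2\rho\alpha_n\mathbb 1\{\tilde\xi_n\neq\xi_n\}. \tag{A.4}
$$

*Step 2.* For $q,m\in\mathcal Q$, the convexity of $\Gamma_m$ and the inequality $\Gamma_m\leq\Gamma$ give
$$
(y-q)\cdot g(m,q)\leq\Gamma_m(y)-\Gamma_m(q)\leq\Gamma(y)-\Gamma_m(q).
$$
Since $\Gamma(y)-y\cdot r=-\Gamma^*(r)$, it follows that
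$$
(y-q)\cdot(g(m,q)-r)\leq-\Delta(q,m,r).
$$
Moreover, $\mathbb E[\xi_n\mid Q,R_n,M_n]=g(M_n,Q)$. Taking expectations in (A.4) proves (A.1).

*Step 3.* The strong convexity of $\Gamma_m$ gives
$$
\Gamma_m(q)\geq\Gamma(m)+\psi(m)\cdot(q-m)+\tfrac\mu2|q-m|^2 .
$$
Therefore
$$
\Delta(q,m,r)\geq D(m,r)+\tfrac\mu2|q-m|^2-(q-m)\cdot(r-\psi(m)).
$$
Since $D(m,r)\geq0$, taking expectations proves (A.2).

*Step 4.* By Lemma 1(a), $0\leq D(q,r)-\Delta(q,m,r)\leq\ell(m,q)$. The function $\Gamma$ is 1-Lipschitz, so for $|r|\leq1$,
$$
D(q,r)=\Gamma(q)-\Gamma(y)+(y-q)\cdot r\leq2\rho .
$$
This proves (A.3). ∎

**Proof of Theorem 1.** Since $\zeta_n\leq0$, (A.2) gives $0\leq V_n\leq2\Lambda_n/\mu$. The optimality of $a(m)$ at $m$ implies
$$
\ell(m,q)\leq\mathbb E[(x_{a(q)}-x_{a(m)})\cdot(q-m)]\leq2|q-m|.
$$
Thus $L_n\leq2\sqrt{V_n}\leq\sqrt{8\Lambda_n/\mu}$. By (A.3), $\Phi_n\leq b\sqrt{\Lambda_n}$ with $b=\sqrt{2\rho}+\sqrt{8/\mu}$. Then (A.1) yields
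$$
\Phi_{n+1}\leq\Phi_n-\alpha_n\Phi_n^2/b^2+2\alpha_n^2/\mu .
$$

Fix $\eta>0$. For all large $n$, we have $2\alpha_n/\mu\leq\eta^2/(2b^2)$ and $2\alpha_n^2/\mu\leq\eta$. From then on, the sequence falls by at least $\alpha_n\eta^2/(2b^2)$ whenever $\Phi_n\geq\eta$. Since $\sum_n\alpha_n=\infty$, it eventually drops below $\eta$, and it never exceeds $2\eta$ afterward.

Hence $\Phi_n\to0$. It follows that $V_n\leq2\Phi_n/\mu\to0$ and that $L_n\to0$. ∎

**Proof of Theorems 2 and 3.** Assumption 2 gives $L_n\leq\kappa V_n$.

*Step 1. The plain average.* If $\zeta_n\leq0$, then (A.2) and (A.3) give $\Phi_n\leq(1+2\kappa/\mu)\Lambda_n=\Lambda_n/\lambda$. So (A.1) becomes
$$
\Phi_{n+1}\leq(1-\lambda/n)\Phi_n+2/(\mu n^2).
$$
Using $\prod_{j=k+1}^n(1-\lambda/j)\leq((k+1)/(n+1))^\lambda$, we obtain
$$
\Phi_{n+1}\leq(n+1)^{-\lambda}\Big(2\rho+\frac2\mu\sum_{k\geq1}\frac{(k+1)^\lambda}{k^2}\Big).
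$$
The series converges because $\lambda<1$. Since $V_n\leq2\Phi_n/\mu$, this proves Theorem 2(a).

*Step 2. Weighted averages.* In parts (b) and (c), we have $\alpha_1=1$, and the increments $1/\alpha_n-1/\alpha_{n-1}$ are at most one. They are at most $\lambda/2$ for $n>n_0$, where $n_0=1$ in part (b) and $n_0$ depends only on $\lambda$ in part (c).

All sums below run over $n\leq N$. Divide (A.1) by $\alpha_n$, sum by parts, and use $0\leq\Phi_n\leq2\rho$. This gives
$$
\sum\Lambda_n\leq2\rho n_0+\frac\lambda2\sum\Phi_n+\frac2\mu\sum\alpha_n+2\rho F. \tag{A.5}
$$
Since $\sum\zeta_n\leq0$, summing (A.2) gives $\sum V_n\leq(2/\mu)\sum\Lambda_n$. Summing (A.3) then gives $\lambda\sum\Phi_n\leq\sum\Lambda_n$. Substituting in (A.5), we find
$$
\sum\Lambda_n\leq4\rho(n_0+F)+\frac4\mu\sum\alpha_n .
$$
Therefore
$$
\mathscr L(N)\leq\kappa\sum V_n\leq\frac{8\kappa}\mu\Big(\rho(n_0+F)+\frac1\mu\sum\alpha_n\Big).
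$$
Finally, $\sum\alpha_n\leq1+\gamma\log N$ in part (b), and $\sum\alpha_n\leq(1+\log N)^2$ in part (c). ∎

**Preliminaries for Theorems 4 and 5.** On $\mathcal Q$ we have $1/(ed)\leq p_i\leq e/d$. Taking expectations in (3) shows that
$$
\ell(m,q)=\mathrm{KL}\big(p(m)\,\|\,p(q)\big)=W(q)-W(m)-p(m)\cdot(q-m).
$$
The Hessian of $W$ is the quadratic form $z\mapsto\min_u\sum_ip_i(z_i-u)^2$. Put
$$
s(z)=\min_u\sum_i(z_i-u)^2=\frac1d\sum_{i<j}(z_i-z_j)^2 .
$$
Taylor's formula gives
$$
\frac{s(q-m)}{2ed}\leq\ell(m,q)\leq\frac{e}{2d}|q-m|^2. \tag{A.6}
$$

**Proof of Theorem 4.** (a) By (A.6), Assumption 2 holds with $\kappa=e/(2d)$. Also,
$$
g_i(m,q)=p_i(m)\,\mathbb E[h(q_i-m_i+W(m)+G)],
$$
and $q_i-m_i+W(m)\in[-1,2]$. So Assumption 1 holds with $\mu=c_0/(ed)$, where $c_0=\min_{u\in[-1,2]}\mathbb E[h'(u+G)]>0$. The ratio $\kappa/\mu$ does not depend on $d$, and $\rho=\sqrt d$. Apply Proposition 1 and Theorem 2(b).

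(b) We use the van Trees inequality (Gill and Levit 1995) in the following form. Let a parameter have a continuously differentiable prior density on $[0,1]$ that vanishes at the endpoints and has Fisher information $I$. Any estimator based on $k$ independent observations of the parameter with standard normal noise has Bayes mean squared error at least $1/(k+I)$. Our prior has $I=4\pi^2$.

Take independent standard normal variables $\varepsilon_{t,i}$, and realize $\varepsilon_t$ as $\varepsilon_{t,a_t}$. Customer $t$ can choose product $i$ only if her tastes satisfy $1+v_i\geq v_j$ for all $j\neq i$. This event depends only on her type and has probability at most $e/d$.

Give customer $n$ all earlier types, together with $Q_i+\varepsilon_{t,i}$ for every pair $(t,i)$, $t<n$, for which this event occurs. These data determine the actual history. They contain $k_i$ observations of $Q_i$, where $k_i$ depends only on the types and $\mathbb E[k_i]\leq en/d$.

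Let $z=Q-M_n$. For $j\neq i$, condition on the types, on all qualities other than $Q_i$, and on the observations of the other products. Then $M_{n,i}-M_{n,j}+Q_j$ is an estimator of $Q_i$ with error $z_j-z_i$. The van Trees and Jensen inequalities give
$$
\mathbb E[(z_i-z_j)^2]\geq\frac1{en/d+4\pi^2}.
$$
By (A.6), $L_n\geq c'd/(n+d)$ for an absolute constant $c'>0$. For $N\geq d^2$,
$$
\sum_{n\leq N}\frac1{n+d}\geq\log\frac{N+d+1}{d+1}\geq\frac12\log N. \qquad∎
$$

**Proof of Theorem 5.** Constants $c$ and $C$ depend only on $d$ and $\gamma$, and may change from line to line. Let
$$
\delta^2=\frac{\mathscr L(N)+1}{N},\qquad \bar W(q)=W(q)+\mathbb E[G],\qquad
\beta_t=\max_i\Big|\log\frac{p_i(Q)}{p_i(M_t)}\Big| .
$$
Put $z=Q-M_t$. The difference $W(Q)-W(M_t)$ lies between $\min_iz_i$ and $\max_iz_i$. Hence $\beta_t^2\leq(\max_iz_i-\min_iz_i)^2\leq2s(z)$, and (A.6) gives $\mathbb E[\beta_t^2]\leq CL_t$. The weights (2) are nondecreasing, and they satisfy $w_n\leq e^{\gamma-1}w_t$ for $n/2\leq t\leq n$.

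*Step 1. Choice of a block of customers.* Let $k=\lfloor\eta/\delta^2\rfloor$, where $\eta\leq1/4$ is a small constant fixed in Step 3. Since $\delta^2\geq1/N$, we have $k\leq N/4$. Let $k_0$ be a large constant. If $k<k_0$, then $\delta^2>\eta/k_0$ and part (a) follows. So assume $k\geq k_0$. Then $N\geq4k_0$, $\delta\leq1$, and $k\geq\eta/(2\delta^2)$.

The average of $L_n+k^{-1}\sum_{t=n-k}^{n-1}L_t$ over the integers $n\in(N/2,N]$ is at most $4\delta^2$. We can therefore fix such an $n$ with
$$
L_n\leq4\delta^2,\qquad \sum_{t=n-k}^{n-1}L_t\leq4\eta. \tag{A.7}
$$
We call customers $n-k,\dots,n-1$ the block.

*Step 2. The averages are close to each other.* Write $\bar Y_{n,i}-\bar W(Q)$ as a ratio with the same denominator as $\bar Y_{n,i}$. By (3), the numerator is the sum of two parts. The first is bounded by $w_n\sum_{t<n}\beta_t$. The second is a martingale with variance at most $Cw_n^2N$. By the Cauchy–Schwarz inequality, the numerator has expected absolute value at most
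$$
Cw_n\big(\sqrt{N\mathscr L(N)}+\sqrt N\big)\leq Cw_nN\delta .
$$

Each customer chooses each product with conditional probability at least $1/(ed)$. Count only the purchases at times in $[n/2,n)$. If $k_0$ is large, all $d$ denominators are at least $cw_nN$ with probability at least $7/8$.

By Markov's inequality and (A.7), there is a constant $K$ such that the event
$$
A=\big\{\,|\bar Y_{n,i}-\bar W(Q)|\leq K\delta\ \text{ for all } i,\quad \beta_n\leq K\delta\,\big\}
$$
has probability at least $3/4$. Since $M_n=f_n(\bar Y_n)$, we may regard $A$ as a set of pairs $(Q,\bar Y_n)$.

*Step 3. Noise blurs the averages.* Let $\mathbb P'$ be the law of the process when the customers in the block act on $Q$ and all earlier customers behave as before. Condition on $Q$ and on the past of a customer $t$ in the block. By (3), the relative entropy of the actual law of $(a_t,Y_t)$ with respect to the modified law is at most
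$$
\ell(M_t,Q)+\beta_t^2/2 .
$$
The first term comes from the choice. The second bounds the effect of shifting the normal noise, and adding the independent variable $G$ cannot increase it.

By the chain rule and (A.7), the relative entropy of the whole process before time $n$ is at most $C\eta$, with $C$ independent of $\eta$. Fix $\eta$ so small that Pinsker's inequality gives $\mathbb P'(A)\geq1/2$.

Let $B$ be the event that every product is bought at least $k/(2ed)$ times in the block. If $k_0$ is large, then $\mathbb P'(B)\geq3/4$, and so $\mathbb P'(A\cap B)\geq1/4$.

Under $\mathbb P'$, condition on $Q$, on the history before the block, and on the types in the block. This fixes all choices, and hence determines whether $B$ occurs. On $B$, the coordinates of $\bar Y_n$ are then independent normal variables, each with standard deviation at least
$$
\frac{w_{n-k}\sqrt{k/(2ed)}}{Nw_n}\geq\frac{c}{N\delta}.
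$$
Their joint density is thus at most $(CN\delta)^d$. The law of $Q$ is the same under both measures, so
$$
\frac14\leq(CN\delta)^d\int_{\mathbb R^d}\mathbb P\big((Q,u)\in A\big)\,du. \tag{A.8}
$$

*Step 4. Counting displays.* Fix $u$. If $(q,u)\in A$, then $u$ determines $W(q)$ and each $\log p_i(q)$ to within $K\delta$. Since
$$
q_i=W(q)+\log p_i(q)+\log d,
$$
the point $q$ lies in a cube of side $4K\delta$ that depends only on $u$. The prior density is bounded, so the integrand in (A.8) is at most $C\delta^d$.

The integrand vanishes unless $u_1$ lies in a fixed bounded interval and $|u_i-u_1|\leq2K\delta$ for all $i$. This region has volume at most $C\delta^{d-1}$. Hence $1\leq CN^d\delta^{3d-1}$, and
$$
\mathscr L(N)+1=N\delta^2\geq cN^{(d-1)/(3d-1)} .
$$
This proves part (a).

*Step 5. Continuous rules.* Suppose that $\mathscr L(N)/N\to0$ along a subsequence. Then $\delta\to0$ along it, so Steps 1 and 2 apply for large $N$. Let $\mathbf 1=(1,\dots,1)$. On $A$, the uniform continuity of $f$ on bounded sets gives
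$$
\max_i\big|\log p_i(Q)-\log p_i\big(f(\bar W(Q)\mathbf 1)\big)\big|\leq\omega(\delta),
$$
for a deterministic function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$. The left side does not depend on $N$. Therefore $p(Q)=p(f(\bar W(Q)\mathbf 1))$ with probability at least $3/4$.

The map $q\mapsto(W(q),q_2-q_1,\dots,q_d-q_1)$ is a diffeomorphism of $\mathbb R^d$. In these coordinates, the solutions of the last equation lie on the graph of a function of the first coordinate. Since $d\geq2$, this graph has Lebesgue measure zero. This contradicts the fact that $Q$ has a density, and proves part (b). ∎

## References

Acemoglu D, Makhdoumi A, Malekian A, Ozdaglar A (2022) Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90(6):2857–2899.

Besbes O, Scarsini M (2018) On information distortions in online ratings. *Oper. Res.* 66(3):597–610.

Bondi T (2025) Alone, together: A model of social (mis)learning from consumer reviews. *Marketing Sci.*

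Boursier E, Perchet V, Scarsini M (2020) Social learning in non-stationary environments. arXiv:2007.09996.

Chen N, Li A, Talluri K (2021) Reviews and self-selection bias with operational implications. *Management Sci.* 67(12):7472–7492.

Crapis D, Ifrach B, Maglaras C, Scarsini M (2017) Monopoly pricing in the presence of social learning. *Management Sci.* 63(11):3586–3608.

Fosgerau M, Lindberg PO, Mattsson LG, Weibull J (2018) A note on the invariance of the distribution of the maximum. *J. Math. Econom.* 74:56–61.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Ifrach B, Maglaras C, Scarsini M, Zseleva A (2019) Bayesian social learning from consumer reviews. *Oper. Res.* 67(5):1209–1221.

Koh A, Li R (2026) Balanced social learning. arXiv:2610.25814.

Larson N (2015) Inertia in social learning from a summary statistic. *J. Econom. Theory* 159:596–626.

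Maglaras C, Scarsini M, Shin D, Vaccari S (2023) Product ranking in the presence of social learning. *Oper. Res.* 71(4):1136–1153.

McFadden D (1981) Econometric models of probabilistic choice. Manski CF, McFadden D, eds. *Structural Analysis of Discrete Data with Econometric Applications* (MIT Press, Cambridge, MA), 198–272.

Mertikopoulos P, Sandholm WH (2016) Learning in games via reinforcement and regularization. *Math. Oper. Res.* 41(4):1297–1324.

Nesterov Y (2009) Primal-dual subgradient methods for convex problems. *Math. Programming* 120(1):221–259.

Schmit S, Riquelme C (2018) Human interaction with recommendation systems. *Proc. 21st Internat. Conf. Artificial Intelligence and Statistics*. arXiv:1703.00535.
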